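# A fourth-root law for learning the committor with inexact equilibrium weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The committor of a reversible process can be learned from single short trajectories by minimizing a variational loss, provided that the initial states have their equilibrium weights. We determine how accurate these weights must be. Let $\alpha$ be their relative error, $\tau$ the trajectory length, and $\sigma$ the longest lifetime in the transition region. When $\alpha^4\sigma/\tau$ is small, a score that combines two lag times identifies the committor with a number of trajectories polynomial in $\sigma/\tau$. When it is large, every method needs a number exponential in $\alpha^4\sigma/\tau$, even to choose between two given functions, one of which is the committor. This exponent is optimal up to a logarithmic factor. Without detailed balance, the threshold is set by $\alpha^2\sigma/\tau$, and beyond it no amount of data suffices. The lower bound rests on a construction of reversible hidden dynamics that exactly imitate a Markov chain with a different free energy. We also give a loss that is exact for reversible dynamics far from equilibrium, at the price of modeling the weights.

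## 1 Introduction

The committor $q(x)$ is the probability that a system started at $x$ reaches a product state $B$ before a reactant state $A$. It is the basic ingredient of transition path theory [1]. Because following trajectories all the way to $A$ or $B$ is expensive, one would like to learn $q$ from many short ones.

Variational methods do so by minimizing a loss [2,3]. Lorpaiboon, Weare, and Dinner [4] found a loss $\tilde L_t$ that is exact at every lag time $t$. For a reversible process with transition rate $\Phi$, it satisfies

$$t\tilde L_t(u)=t\Phi+\langle u-q,(I-K^t)(u-q)\rangle, \tag{1}$$

where $u$ obeys the boundary conditions and $K$ is the transition operator killed on $A\cup B$. This loss needs one trajectory per initial state, and it ranks any two trial functions with no further modeling. However, it requires equilibrium weights. Other methods accept arbitrary initial distributions and irreversible dynamics, but they either need several trajectories per initial state [5] or use Galerkin and fixed-point equations that do not come from a loss [6–8]. Ref. 4 leaves open whether the advantages of the two families can be combined, and the same tradeoff appears in more recent accounts [9,10].

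The corresponding problem in reinforcement learning is off-policy evaluation. Temporal-difference (TD) learning is stable for stationary data and can diverge otherwise [11]. Overmars et al. [12] proved stability for reversible chains when the mismatch between neighboring weights is of the order of the inverse horizon. Exponential lower bounds are known when only the value function is modeled [13–15]. Those constructions use irreversible dynamics and data far from a stationary law, so they leave open what happens with detailed balance and nearly correct weights.

Here we show that the tolerable relative error in the weights is of order $(\tau/\sigma)^{1/4}$ with detailed balance and $(\tau/\sigma)^{1/2}$ without it. The upper bounds are explicit. The lower bounds apply to every procedure, whether or not it minimizes a loss. Thus the combination sought in Ref. 4 is impossible in general if only the committor is modeled. For reversible dynamics, it becomes possible once the weights are modeled too.

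Section 2 sets up the problem and introduces the estimators. Section 3 states the thresholds, and Section 4 discusses their scope. The longer proofs are in Appendices A to C.

## 2 Methods

This section contains three ingredients:

- a notion of sample complexity that isolates the ability to compare two trial committors;
- a two-lag score, (6), that remains exact when the weights are wrong by $O((\tau/\sigma)^{1/4})$;
- a loss, (9), whose joint minimizer over a trial committor and a weight function is exact far from equilibrium.

Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### 2.1 Committor and data

Let $X_t$ be a Markov chain with unit time step, transition operator $P$, and stationary distribution $\pi$. Inner products and norms are those of $L^2(\pi)$. Put $D=(A\cup B)^{\mathsf c}$, and define

$$S_t=\min\{s\ge t:X_s\notin D\},\qquad \bar S_t=\max\{s\le t:X_s\notin D\}.$$

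We set $0\vee\bar S_t=0$ if $X_{[0,t]}$ stays in $D$. The killed operator acts on functions supported in $D$ by $K^tf(x)=\mathbb E_x[f(X_t);S_0>t]$. We assume that

$$\|K^\tau\|\le e^{-\tau/\sigma}. \tag{2}$$

With detailed balance, $K$ is self-adjoint and (2) is equivalent to $\|K\|\le e^{-1/\sigma}$. Then $\sigma$ bounds the decay times in the mode decomposition of Ref. 4.

A *candidate* is a function $u$ with values in $[0,1]$ that equals $\mathbf 1_B$ outside $D$. Because $q(X_{t\wedge S_0})$ is a martingale,

$$\mathbb E_x[u(x)-u(X_{t\wedge S_0})]=(I-K^t)(u-q)(x). \tag{3}$$

The data are $N$ independent trajectories $X_{[0,\tau]}$, with initial distribution

$$\mu=w\pi,\qquad |w-1|\le\alpha\le\tfrac12. \tag{4}$$

None of $P$, $\pi$, and $w$ is known. Averages over data from another distribution, after imperfect reweighting, also have this form, with $w$ the remaining error in the weights.

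### 2.2 Sample complexity

Suppose that we are given two candidates $u$ and $v$ such that

$$q\in\{u,v\},\qquad \|u-v\|^2\ge\varepsilon^2\pi(D).$$

A decision rule knows $A$, $B$, $u$, $v$, and the parameters $\alpha,\sigma,\tau,\varepsilon$. It observes the full microscopic trajectories.

Let $n^*$ be the infimum of the numbers $n$ for which some rule names the committor with probability at least $3/4$ whenever (2) and (4) hold and $N\pi(D)\ge n$. Up to the factor $1\pm\alpha$, $N\pi(D)$ is the expected number of trajectories that start in $D$. The rarity of the transition region therefore does not enter $n^*$. A lower bound on $n^*$ also applies to learning from any larger model class.

### 2.3 A two-lag score

The following inequality needs only stationarity.

**Lemma 1.** *Suppose that $\|K^t\|\le1-\kappa$ and $4\alpha^4\le\kappa$, and put $\beta=\kappa^{-1/2}$. For $\eta$ supported in $D$, let*

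$$R=(I-K^t)\eta,\qquad \mathcal E=\langle\eta,R\rangle,\qquad \delta=\eta(X_0)-\eta(X_{t\wedge S_0}).$$

*For every function $W$ of $X_{[0,t]}$ with $|W-1|\le\alpha$,*

$$\mathbb E_\pi\big[W\,(\eta(X_0)+\beta\delta)\,R(X_0)\big]\ge\tfrac14\mathcal E\ge\tfrac14\kappa\|\eta\|^2. \tag{5}$$

*Proof.* We have $\mathcal E\ge\kappa\|\eta\|^2$ and $\mathbb E[\delta\mid X_0]=R(X_0)$. Stationarity gives

$$\mathbb E_\pi\delta^2=\|\eta\|^2-2\langle\eta,K^t\eta\rangle+\mathbb E_\pi[\eta(X_t)^2;S_0>t]\le2\mathcal E.$$

Hence $\eta(X_0)+\beta\delta$ has $L^2$ norm at most $(1+\sqrt2)\beta\sqrt{\mathcal E}$. Writing $W=1+(W-1)$, we bound the left side of (5) from below by

$$\mathcal E+\beta\|R\|^2-(1+\sqrt2)\alpha\beta\sqrt{\mathcal E}\,\|R\|\ \ge\ \Big(1-\tfrac14(1+\sqrt2)^2\alpha^2\beta\Big)\mathcal E.$$

Since $\alpha^2\beta\le1/2$, this is at least $\mathcal E/4$. ∎

Now assume detailed balance. For $\psi$ supported in $D$, define

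$$\mathcal B(\psi,u)=\mathbb E_\mu\Big[\big\{\psi(X_t)+\beta[\psi(X_t)-\psi(X_{0\vee\bar S_t})]\big\}\big\{u(X_t)-u(X_{2t\wedge S_t})\big\}\Big]. \tag{6}$$

At equilibrium, $2\mathcal B(\psi,u)$ is the derivative in direction $\psi$ of

$$t\tilde L_t+2\beta t(\tilde L_t-\tilde L_{2t}).$$

The second term is $\beta$ times the mean squared residual, by an identity of Ref. 4.

Away from equilibrium, apply (3) at time $t$ and reverse the segment $X_{[0,t]}$. This turns $\mathcal B(u-q,u)$ into the left side of (5), with $\eta=u-q$ and $W=w(X_t)$. Thus, under the hypotheses of Lemma 1,

$$\mathcal B(\psi,q)=0\ \text{ for all }\psi,\qquad \mathcal B(u-q,u)\ge\tfrac14\kappa\|u-q\|^2. \tag{7}$$

In a finite basis, the Galerkin equations $\mathcal B(\psi,u)=0$ therefore have a unique solution. That solution is $q$ whenever the basis can represent it.

To compare two candidates, we use the sign of the sample average for

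$$\Delta(u,v)=\mathcal B\big(u-v,\tfrac12(u+v)\big)=-\Delta(v,u).$$

If $v=q$, then $\Delta(u,v)\ge\mathcal E/8$. The summand is bounded by $3\beta$, and its second moment is at most $9\mathcal E/\kappa$ by the proof of Lemma 1. Bernstein's inequality gives

$$\mathbb P(\text{wrong sign})\le\exp(-cN\kappa\mathcal E)\le\exp(-cN\kappa^2\|u-v\|^2). \tag{8}$$

In particular, with probability $1-p$, the committor beats every member of a finite class $\mathcal F$ whose mean squared error exceeds $C\log(|\mathcal F|/p)/(N\kappa^2)$.

### 2.4 A loss with learned weights

In this subsection we keep detailed balance but drop the bound in (4), so $w$ is any positive density. Define

$$\rho_*(x,y)=\frac{P^tw(x)}{w(y)},\qquad \delta^-=u(X_t)-u(X_{0\vee\bar S_t}),\qquad \delta^+=u(X_t)-u(X_{2t\wedge S_t}).$$

The ratio $\rho_*$ can be represented with two scalar functions. For a trial ratio $\rho$, let

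$$J(u,\rho)=\mathbb E_\mu\big[\rho(X_t,X_0)\,\delta^-\delta^++\rho(X_t,X_0)^2-2\rho(X_t,X_{2t})\big]. \tag{9}$$

The last two terms are least-squares density-ratio estimation [16]. Learning weights from the data is also an established strategy [17,18]. What (9) adds is a single minimization over single trajectories.

**Proposition 2.** *Suppose that $\rho(X_t,X_0)$ and $\rho_*(X_t,X_0)$ are square integrable under $\mu$. With $R=(I-K^t)(u-q)$ and $e=\mathbb E_\mu[R(X_t)^2+(\rho-\rho_*)(X_t,X_0)^2]$,*

$$\tfrac12e\le J(u,\rho)-J(q,\rho_*)\le\tfrac32e.$$

*Proof.* Detailed balance gives, for any function $f$ of a path,

$$\mathbb E_\mu[\rho_*(X_t,X_0)f(X_t,\dots,X_0)]=\mathbb E_\mu[f(X_t,\dots,X_{2t})].$$

Hence $\mathbb E_\mu\rho(X_t,X_{2t})=\mathbb E_\mu[\rho_*\rho]$. By (3), we also have $\mathbb E_\mu[\rho_*\delta^-\delta^+]=\mathbb E_\mu R(X_t)^2$. It follows that

$$J(u,\rho)-J(q,\rho_*)=e+\mathbb E_\mu[(\rho-\rho_*)\delta^-R(X_t)].$$

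The last term has absolute value at most $e/2$, because $|\delta^-|\le1$. ∎

## 3 Results

In both theorems, $0<\varepsilon\le\alpha\le1/2$ and $2\le\tau\le\sigma$. The lower bounds hold already for finite irreducible chains and for candidates that differ by at least $\varepsilon$ at every point of $D$.

### 3.1 Reversible dynamics

**Theorem 3.** *Restrict attention to reversible chains, and let $\Lambda=\alpha^4\sigma/\tau$.*

*(a) If $\Lambda\le1/24$, then $n^*\le C(\sigma/\tau)^2\varepsilon^{-2}$.*

*(b) If $\Lambda\ge C$ and $\varepsilon\le c\alpha^2$, then $n^*\ge e^{c\Lambda}$. If in addition $\Lambda\ge C\tau$, then $n^*=\infty$.*

*(c) If $\tau\ge C(1+\Lambda)\log(1/\varepsilon)$, then $n^*\le\exp\{C(1+\Lambda)\log(1/\varepsilon)\}$.*

Part (a) follows from (8) with $t=\lfloor\tau/2\rfloor$ and $\kappa=\tau/(6\sigma)$. Part (c) is proved in Appendix A, and part (b) in Appendices B and C. The condition on $\tau$ in (c) only asks for enough time steps per trajectory, and it holds once the time step is sufficiently small.

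The fourth power comes from the two terms in Lemma 1. Incorrect weights can conceal an error $\eta$ from the first term only if $\mathcal E\lesssim\alpha\|\eta\|\|R\|$. They can conceal it from the second only if $\|R\|\lesssim\alpha\sqrt{\mathcal E}$. Concealing it from both requires $\mathcal E\lesssim\alpha^4\|\eta\|^2$. Part (b) shows that no additional lag times or nonlinear path statistics can improve this power.

### 3.2 Irreversible dynamics

**Theorem 4.** *Allow all chains that satisfy (2).*

*(a) If $\alpha^2\sigma/\tau\le1/8$, then $n^*\le C(\sigma/\tau)^2\varepsilon^{-2}$.*

*(b) If $\alpha^2\sigma/\tau\ge C$ and $\varepsilon\le c\alpha^2$, then $n^*=\infty$.*

For (a), replace (6) by the TD form $\mathbb E_\mu[\psi(X_0)\{u(X_0)-u(X_{\tau\wedge S_0})\}]$, and take $t=\tau$ and $\kappa=\tau/(2\sigma)$. Since $\|R\|^2\le\mathbb E_\pi\delta^2\le2\mathcal E$, its value at $\psi=\eta=u-q$ is at least

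$$\mathcal E-\alpha\|\eta\|\|R\|\ge(1-\alpha\sqrt{2/\kappa})\,\mathcal E\ge\mathcal E/4.$$

The summand is bounded by 1 and has second moment at most $2\mathcal E/\kappa$, so (8) holds again. Part (b) is proved in Appendix C.4.

### 3.3 Hidden dynamics that imitate a Markov chain

The main step toward Theorem 3(b) is the following lemma.

**Lemma 5.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge1$. Let $Q$ be a Markov matrix on a finite set $Z$, reversible with respect to $m>0$, with $Q(z,z)\ge1/4$. Let $h:Z\to\mathbb R$ satisfy $|Qh-h|\le1/k$, and $|h(z')-h(z)|\le1$ whenever $Q(z,z')>0$. For $0<a\le1$ and $0\le\theta\le c_0a^2/k$, put*

$$\nu=me^{-2\theta h},\qquad \tilde Q(z,z')=Q(z,z')e^{-\theta(h(z')-h(z))}.$$

*Then there are a finite set $Y$, a Markov matrix $\hat P$ on $Z\times Y$ reversible with respect to a measure $\hat\pi$, and a function $\hat w$ with $|\hat w-1|\le a$, such that:*

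*(i) From the initial law proportional to $\hat w\hat\pi$, the first $k$ steps of the $Z$-coordinate are exactly Markov with matrix $Q$.*

*(ii) For $z'\ne z$, $\ |\hat P((z,y),\{z'\}\times Y)-Q(z,z')|\le(a/k)\,Q(z,z')$.*

*(iii) There are a positive probability vector $\omega$ on $Y$ and couplings $\omega_{zz'}$ of $\omega$ with itself such that $\hat\pi(z,y)$ is within a factor of 2 of $\nu(z)\omega(y)$ and, for $z'\ne z$,*

$$\hat\pi(z,y)\hat P((z,y),(z',y'))\ge\tfrac12\nu(z)\tilde Q(z,z')\,\omega_{zz'}(y,y').$$

A Markov model fitted to $k$-step projected data from this chain passes every test of the Markov property. Yet its free energy is wrong by approximately $2\theta h$, and the range of $\theta h$ can be arbitrarily large.

### 3.4 Summary

For $\varepsilon=c\alpha^2$, the two theorems give the following picture.

| Dynamics | Tolerable weight error | Estimator | Cost beyond the threshold |
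|---|---|---|---|
| Reversible | $\alpha\asymp(\tau/\sigma)^{1/4}$ | two-lag score (6) | at least $\exp(c\alpha^4\sigma/\tau)$ |
| General | $\alpha\asymp(\tau/\sigma)^{1/2}$ | TD score | infinite |

## 4 Discussion & Conclusions

For every fixed error in the weights, however small, the worst-case cost of choosing between two committors from single trajectories grows exponentially with $\sigma/\tau$. The obstacle is a lack of information, so no choice of loss or optimizer removes it.

Additional information does remove it. With two independent trajectories per initial state, the mean squared residual has a bounded unbiased estimator [5], and the cost is polynomial for every $\alpha\le1/2$. For reversible dynamics, Proposition 2 uses a model of the weights instead. Theorem 3(a) shows that rough weights can also suffice: the score (6) yields the exact committor when they are accurate to order $(\tau/\sigma)^{1/4}$. The rate formula of Ref. 4, evaluated at $q$, is then correct within a factor $1\pm\alpha$, because its integrand is nonnegative.

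The lower bounds are worst-case statements about errors of order $\alpha^2$. They use large hidden state spaces, and we have not shown that particular molecular systems attain them. A factor $\log(1/\varepsilon)$ separates the exponents in Theorem 3(b) and (c). Finally, Theorem 3 assumes ordinary detailed balance. We do not know which threshold applies when time reversal also flips momenta.

## Appendix A. Extrapolation in the lag time

We prove Theorem 3(c) by extrapolating the score to a lag at which Lemma 1 applies. Let $\psi=u-v$ and $\bar u=(u+v)/2$, and set

$$\delta=c\alpha^6\varepsilon,\qquad d=\lceil(64\Lambda+2)\log(4/\delta)\rceil,\qquad j=\lfloor\tau/(2d)\rfloor,\qquad r=\lceil8\alpha^4\sigma/j\rceil.$$

The hypothesis ensures that $2d\le\tau$. Hence $j\ge\tau/(4d)$, $r\le32\Lambda d+1$, and $d^2\ge2r\log(4/\delta)$. At the lag $t=rj$, Lemma 1 applies with $\kappa=4\alpha^4$ and $\beta=1/(2\alpha^2)$.

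**Measurable quantities.** Put $M=K^j$. On $D$, define

$$b(x)=\mathbb E_x[w(X_j);S_0\le j],\qquad w_i=M^iw+\sum_{l<i}M^lb,$$

and let

$$\mathcal B_{i,i'}=\big\langle(1+\beta)\psi w_i-\beta M^i(w\psi),\,(I-M^{i'})(\bar u-q)\big\rangle.$$

For $W=w(X_{t\wedge j\lceil S_0/j\rceil})$ and $x\in D$, we have $\mathbb E_xW=w_r(x)$ and $\mathbb E_x[W\psi(X_{t\wedge S_0})]=M^r(w\psi)(x)$. By Lemma 1, the sign of $\mathcal B_{r,r}$ identifies the committor, and $|\mathcal B_{r,r}|\ge\alpha^4\|\psi\|^2/2$.

For $i,i'\le d$, the data give unbiased estimates of $\mathcal B_{i,i'}$. Write $\chi_s=\bar u(X_s)-\bar u(X_{(s+i'j)\wedge S_s})$ and $R'=(I-M^{i'})(\bar u-q)$. Time reversal gives

$$\begin{aligned}
\langle\psi M^iw,R'\rangle&=\mathbb E_\mu[\psi(X_{ij})\chi_{ij};\,S_0>ij],\\
\langle M^i(w\psi),R'\rangle&=\mathbb E_\mu[\psi(X_0)\chi_{ij};\,S_0>ij],\\
\langle\psi M^lb,R'\rangle&=\mathbb E_\mu[\psi(X_{(l+1)j})\chi_{(l+1)j};\,S_0\le j,\ S_j>(l+1)j].
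\end{aligned}$$

Each integrand uses at most $2dj\le\tau$ steps. It is bounded by 1 and vanishes unless the trajectory is in $D$ at one specified time, so its second moment is at most $2\pi(D)$.

**Extrapolation.** We use the classical Chebyshev approximation of a monomial [19]. If $G_r$ is a sum of $r$ independent random signs, then $x^r=\mathbb E\,\mathsf T_{|G_r|}(x)$, where $\mathsf T_i$ is the Chebyshev polynomial. Replace every $\mathsf T_i$ with $i>d$ by 1. The resulting polynomial $p(x)=\sum_{i\le d}p_ix^i$ satisfies

$$p(1)=1,\qquad \sum_i|p_i|\le3^d,\qquad \sup_{[-1,1]}|p(x)-x^r|\le4e^{-d^2/(2r)}\le\delta.$$

The function $b$ lies between $(1\pm\alpha)(1-M1)$. Therefore $\bar w=(I-M)^{-1}b$ satisfies $|\bar w-1|\le\alpha$. Since $w_i=\bar w+M^i(w-\bar w)$ and $M$ is self-adjoint,

$$\Big|\sum_{i,i'}p_ip_{i'}\mathcal B_{i,i'}-\mathcal B_{r,r}\Big|\le C\beta\delta\sqrt{\pi(D)}\,\|\psi\|\le\tfrac14\alpha^4\|\psi\|^2.$$

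The single-trajectory estimator of the sum has second moment at most $C\beta^2d^281^d\pi(D)$. By Chebyshev's inequality, its sample average has the correct sign with probability $3/4$ once

$$N\pi(D)\ge Cd^281^d\alpha^{-12}\varepsilon^{-4}.$$

This proves (c). ∎

## Appendix B. Construction of the hidden dynamics

We prove Lemma 5. The strategy is to defeat each linear test of property (i) separately, and then to use convexity to defeat all of them at once.

### B.1 Tests and twists

Consider the paths $(z_0,\dots,z_{t+1})$ allowed by $Q$ with $t<k$ and $z_{t+1}\ne z_t$. Let $\mathbb P$ be the unnormalized path measure started from $\hat w\hat\pi$. The *defect vector* has entries

$$\mathbf d(z_0,\dots,z_{t+1})=\mathbb P(z_0,\dots,z_{t+1})-Q(z_t,z_{t+1})\,\mathbb P(z_0,\dots,z_t).$$

Property (i) is equivalent to $\mathbf d=0$.

Fix a real vector $F$ indexed by the same paths. For a matrix $T$ on $Z\times Y$ with blocks $T_{zz'}$, define

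$$(G(T)f)_{z_0}=\sum F(z_0,\dots,z_{t+1})\,T_{z_0z_1}\cdots T_{z_{t-1}z_t}\big(T_{z_tz_{t+1}}f_{z_{t+1}}-Q(z_t,z_{t+1})f_{z_t}\big).$$

Then $G$ is a polynomial of degree at most $k$ in $T$, and

$$F\cdot\mathbf d=\sum\hat w\hat\pi\,G(\hat P)1,\qquad G(g^{-1}Tg)1=g^{-1}G(T)g\quad\text{for functions }g>0. \tag{10}$$

A *twist* is a matrix on $Z\times Y$, for some finite $Y$, with blocks $T_{zz'}=\tilde Q(z,z')\Sigma_{zz'}$. We require that $\Sigma_{z'z}=\Sigma_{zz'}^{\mathsf T}$ and that the absolute row sums of each $\Sigma_{zz'}$ be at most 1. The twist is *stochastic* if every $\Sigma_{zz'}$ is doubly stochastic. The assumptions on $h$ give $|\tilde Q1-1|\le2\theta/k$.

In this appendix, $\|\cdot\|_1$ and $\langle\cdot,\cdot\rangle$ refer to the measure $\nu(z)/|Y|$. Define

$$[V]_T=\max\Big\{\|V\|_\infty,\ \ k\max_{z\ne z'}\|\Sigma_{zz'}V_{z'}-V_z\|_\infty,\ \ k^2\|TV-V\|_\infty\Big\},$$

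where the inner maximum runs over the edges of $Q$. Let

$$\mathcal N=\sup\|G(T)V\|_1/[V]_T<\infty,$$

with the supremum over all twists and all real $V\ne0$. None of the constants below depends on $F$.

### B.2 Two polynomial estimates

Let $T$ and $T'$ be twists with the same off-diagonal blocks, and put $T_s=T+s(T'-T)$. We claim that

$$\|G(T_s)V-G(T)V\|_1\le Ck^2|s|\,\mathcal N[V]_T\qquad(|s|\le4/k^2). \tag{11}$$

For $0\le s\le1$, $T_s$ is a twist and $[V]_{T_s}\le(1+2k^2s)[V]_T$. The polynomial $(G(T_s)V-G(T)V)/s$ has degree less than $k$, and on $[1/(2k^2),1]$ its norm is at most $6k^2\mathcal N[V]_T$. Outside an interval, a bounded polynomial grows no faster than the rescaled Chebyshev polynomial. Applying this fact to linear functionals extends the bound to $|s|\le4/k^2$, with an additional factor $\mathsf T_k(1+18/k^2)\le e^6$. This proves (11).

Now let $U$ be a diagonal matrix with $\|U\|_\infty\le\delta/k^2$, where $0<\delta\le1$, and put $s_0=4\delta/k^2$. We reach $T+U$ in two moves:

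1. Move by $s_0/(1+s_0)$ toward the twist with diagonal blocks $U_z/s_0$. This is a twist because $Q(z,z)\ge1/4$. The move multiplies $[V]_T$ by at most 9.
2. From there, move by $-s_0$ toward the twist with zero diagonal blocks.

Two applications of (11) give

$$\|G(T+U)V-G(T)V\|_1\le C\delta\,\mathcal N[V]_T. \tag{12}$$

Our second claim is that, for a stochastic twist and the same $U$,

$$\|G(T+U)1\|_1\le Ck\theta\,\mathcal N. \tag{13}$$

Consider $H(\zeta)=e^{-\zeta h}G(T+U)e^{\zeta h}$. Its entries are finite linear combinations of exponentials $e^{b\zeta}$ with $|b|\le k$. For real $\phi$ and $\xi=i\phi-\theta$, Taylor's formula gives

$$|Te^{i\phi h}-e^{i\phi h}|\le|\xi|/k+2|\xi|^2.$$

The real and imaginary parts of $e^{i\phi h}$ therefore satisfy $[\,\cdot\,]_T\le C(1+k^2\phi^2)$. By (12),

$$\|H(i\phi)\|_1\le C\mathcal N(1+k^2\phi^2).$$

The function $H(\zeta)e^{-k\zeta}(1+k\zeta)^{-2}$ is bounded and analytic in the right half-plane. By the Phragmén–Lindelöf principle, its norm there is at most $C\mathcal N$. The reflected argument applies in the left half-plane. Thus $\|H\|_1\le C\mathcal N$ on $|\zeta|\le2/k$, and Cauchy's estimate gives $\|H'\|_1\le Ck\mathcal N$ on $[0,\theta]$.

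Finally, $H(\theta)=0$. Indeed, the last factor in each term of $G$ involves only an off-diagonal block, and it vanishes for $f=e^{\theta h}$. This proves (13).

### B.3 Defeating one test

We choose absolute constants $c_1,c_2,c_0$ in this order, each sufficiently small, and put $\delta=c_2a$. Call $(T,V,\hat w)$ *admissible* if

- $T$ is a stochastic twist whose matrices $\Sigma_{zz}$ have diagonal entries at least $c_1/k^2$;
- $[V]_T\le2$ and $|\hat w-1|\le a$.

For such a triple, set

$$g=1+\delta V,\qquad U=1-\frac{Tg}{g},\qquad \hat P=g^{-1}(T+U)g,\qquad \hat\pi=\frac{\nu g^2}{|Y|}.$$

We have $|Tg-g|\le2\theta/k+2\delta/k^2$, so $\|U\|_\infty\le4\delta/k^2\le c_1/(4k^2)$. Hence $\hat P$ is nonnegative. Its rows sum to 1, and it is reversible with respect to $\hat\pi$. Property (ii) follows from $\|\Sigma_{zz'}g_{z'}-g_z\|_\infty\le2\delta/k$. Property (iii) holds with $\omega$ uniform and $\omega_{zz'}=\Sigma_{zz'}/|Y|$. By (10), (12), and (13),

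$$F\cdot\mathbf d=\langle\hat wg,G(T+U)g\rangle=\delta\langle\hat w,G(T)V\rangle+O\big((\delta^2+k\theta)\mathcal N\big). \tag{14}$$

If $\mathcal N=0$, then $F\cdot\mathbf d=0$ for every admissible triple. If $\mathcal N>0$, we now find one with $F\cdot\mathbf d<0$.

Choose a twist and a function $V$ with $[V]_T=1$ and $\|G(T)V\|_1\ge\mathcal N/2$. To make the twist stochastic, write each block $\Sigma$ as the difference $\Sigma^+-\Sigma^-$ of its positive and negative parts. Let $\mathbf r$ and $\mathbf c$ be the amounts by which the row and column sums of $|\Sigma|$ fall short of 1. Put $E=\mathbf r\mathbf c^{\mathsf T}/\sum_y\mathbf r_y$, or $E=0$ if that sum vanishes. On two copies of $Y$, use

$$\begin{pmatrix}\Sigma^++E/2&\Sigma^-+E/2\\ \Sigma^-+E/2&\Sigma^++E/2\end{pmatrix}.$$

These blocks are doubly stochastic and respect transposition. They act as $\Sigma$ on functions of the form $(V,-V)$, so $[V]_T$ and $\|G(T)V\|_1$ are unchanged.

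Next, mix each $\Sigma_{zz}$ with the identity, giving the identity weight $c_1/k^2$. By (11), the function $f=G(T)V$ still has $\|f\|_1\ge\mathcal N/4$, and $[V]_T\le2$. Replace $V$ by $-V$ if necessary, so that $\langle1,f\rangle\le0$, and take $\hat w=1-a\operatorname{sign}f$. Then (14) gives

$$F\cdot\mathbf d\le\big(-c_2/4+Cc_2^2+Cc_0\big)a^2\mathcal N<0.$$

### B.4 Defeating all tests

Let $\mathcal K$ be the convex hull of the defect vectors of admissible triples. Suppose that $0\notin\mathcal K$. Two disjoint nonempty convex sets in finite dimensions can be properly separated [20, Theorem 11.3]. Thus some $F$ is nonnegative on $\mathcal K$ and positive at some point of $\mathcal K$. Both alternatives in Appendix B.3 contradict this.

Zero is therefore a finite convex combination of defect vectors. Take the disjoint union of the corresponding sets $Y$, and weight the measures $\hat\pi$ by the convex coefficients. The resulting chain satisfies (i) and retains (ii) and (iii). ∎

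## Appendix C. The lower bounds

### C.1 A ladder

Let $1\le k\le\tau$, $a=\alpha/8$, and $\gamma=c_0a^2/(2k)$. On the levels $Z=\{0,\dots,\ell\}$, put $m_j=e^{2\gamma j}$ in the interior and $m_j=ke^{2\gamma j}$ at the two ends. Define the nearest-neighbor chain $Q$ by

$$m_jQ(j,j+1)=m_{j+1}Q(j+1,j)=\tfrac14e^{(2j+1)\gamma},$$

with the remaining probability on the diagonal. Lemma 5 applies with $h(j)=j$ and $\theta=2\gamma$. In the interior,

$$Q(j,j\pm1)=\tfrac14e^{\pm\gamma},\qquad \tilde Q(j,j\pm1)=\tfrac14e^{\mp\gamma},\qquad \nu_j=e^{-2\gamma j}.$$

Thus the chain appears to drift upward, although its equilibrium weight decays with height.

Define

$$\eta_j=\varepsilon(2-e^{-\gamma j}),\qquad p_j=\frac{(Q\eta-\eta)_j}{\eta_j}\quad(j<\ell),\qquad p_\ell=1.$$

In the interior, $(Q\eta-\eta)_j=\varepsilon e^{-\gamma j}\sinh^2(\gamma/2)$. At the bottom, $p_0=(e^\gamma-1)/(4k)\ge\gamma^2/4$. Hence $\gamma^2e^{-\gamma j}/8\le p_j\le1$ at all levels.

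For a state $x=(j,y)$, set

$$s(x)=\eta_j-\frac{(\hat P\eta-\eta)(x)}{p_j}.$$

Below the top level, this equals $(Q\eta-\hat P\eta)(x)/p_j$. We need three properties.

**(H1)** *If $\varepsilon\le c\alpha^2$, then $|s|\le a/2$.*

Below the top, use Lemma 5(ii) and $|\eta_{j\pm1}-\eta_j|\le2\varepsilon\gamma e^{-\gamma j}$ to obtain $|s|\le16a\varepsilon/(k\gamma)\le C\varepsilon/\alpha$. At the top, $|s|\le3\varepsilon$.

**(H2)** *Start $\hat P$ from $\hat w\hat\pi$. After fewer than $k$ steps, $s$ has conditional mean zero given the history of levels, unless the current level is $\ell$.*

This follows from Lemma 5(i).

**(H3)** *For all $f$, $\ \langle f,(I-\hat P+p)f\rangle_{\hat\pi}\ge c\gamma^2\langle f,f\rangle_{\hat\pi}$.*

Put $\bar f_j=(\sum_y\omega(y)f(j,y)^2)^{1/2}$. By Lemma 5(iii) and the triangle inequality, the left side is at least

$$\tfrac14\Big[\sum_j\nu_j\tilde Q(j,j+1)(\bar f_{j+1}-\bar f_j)^2+2\nu_0p_0\bar f_0^2\Big].$$

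The bracket is the Dirichlet form of the generator $\mathcal L$ with jump rates $\tilde Q$ and killing rate $2p_0$ at level 0. For $\varphi_j=e^{\gamma j}$, the ratio $-\mathcal L\varphi/\varphi$ equals $\sinh^2(\gamma/2)$ in the interior and is at least $p_0$ at both ends. Summing

$$(\bar f_i-\bar f_j)^2\ge(\varphi_i-\varphi_j)\big(\bar f_i^2/\varphi_i-\bar f_j^2/\varphi_j\big)$$

over the edges shows that the bracket is at least $(\gamma^2/4)\sum_j\nu_j\bar f_j^2$. This proves (H3).

### C.2 Two chains

Let $D=Z\times Y$. Give each $x\in D$ a copy $x_A\in A$ and a copy $x_B\in B$. Put $\lambda=k/(6\tau)$. From a state $x$ at level $j$, the chain $P^\pm$

- takes a step of $\hat P$ with probability $\lambda$;
- exits to $x_B$ with probability $\lambda p_j(\frac12\pm s(x))$;
- exits to $x_A$ with probability $\lambda p_j(\frac12\mp s(x))$;
- otherwise stays at $x$.

From either copy, it returns to $x$ with a small probability $\zeta$ and otherwise stays.

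Both chains are reversible. Their unnormalized equilibrium weights are $\hat\pi(x)$ at $x$ and $\hat\pi(x)\lambda p_j(\frac12\pm s(x))/\zeta$ at its copies, with the signs of the exit probabilities. They have the same $\pi(D)$.

The definition of $s$ says that $\hat P\eta-\eta+p(s-\eta)=0$. The committor of $P^\pm$ on $D$ is therefore $\frac12\pm\eta$. We take these two functions as the candidates. They differ by at least $2\varepsilon$ throughout $D$.

The chains share the killed operator $K=I-\lambda(I-\hat P+p)$, which is positive semidefinite because $\lambda\le1/6$. By (H3),

$$\|K\|\le1-c\lambda\gamma^2\le1-\frac{c\alpha^4}{k\tau}.$$

Thus (2) holds for $k=\min\{\tau,\lfloor c_3\Lambda\rfloor\}$, where $c_3$ is a small absolute constant.

For both chains, let $\mu$ be proportional to $\hat w(x)\hat\pi(x)$ at $x$ and to $\hat w(x)\hat\pi(x)\lambda p_j/(2\zeta)$ at each copy. By (H1), $d\mu/d\pi$ lies between $\big(\frac{1-a}{1+a}\big)^2$ and its reciprocal. Hence (4) holds.

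### C.3 Indistinguishability

First suppose that we record only the level and which of $A$, $B$, and $D$ contains the state. Call a trajectory *bad* if any of the following occurs:

1. it exits $D$ after at least $k$ steps of $\hat P$;
2. it exits at level $\ell$;
3. it returns to $D$ after an exit.

The two laws of the record agree on trajectories that are not bad. To see this, note that a trajectory starting in $D$ has initial law proportional to $\hat w\hat\pi$. One starting outside $D$ waits an independent geometric time and enters with law proportional to $\hat w\hat\pi p$. The latter law differs from the former only by a function of the level. Until the exit, the two chains evolve identically, and the choice among stepping, exiting, and staying depends only on the level. By (H2), the choice between $A$ and $B$ at the exit is then a fair coin in both chains.

The probability of visiting $D$ at all is at most $(1+\tau\lambda)\mu(D)\le2k\pi(D)$. Given a visit, event 1 has probability at most $(e\tau\lambda/k)^k\le2^{-k}$, and it is impossible if $k=\tau$. Event 3 has conditional probability at most $\tau\zeta$. Event 2 has unconditional probability at most $8(\tau+1)\pi(D)\nu_\ell/\nu_0$.

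Take $N=\lceil n/\pi(D)\rceil$, with $\ell$ large and $\zeta$ small. The total variation distance between the laws of the $N$ records is at most

$$(n+1)\,2k\,2^{-k}\,\mathbf 1_{\{k<\tau\}}+o(1). \tag{15}$$

To make the chains irreducible, let each state in $A$ be redrawn from $\pi$ restricted to $A$ with a very small probability per step. This preserves detailed balance, $\pi$, $K$, and $q$, and it changes (15) by an arbitrarily small amount.

It remains to allow observation of the full state. We use random naming of states, as in Refs. 14 and 15. Replace each state by many copies, with the copy index redrawn uniformly at every step. Within each recorded class, assign serial numbers to the states by a uniformly random bijection. Every assignment gives a valid instance with the same $A$, $B$, and candidates.

With enough copies, all $N(\tau+1)$ observed states are distinct with probability arbitrarily close to 1. In that case their serial numbers are uniformly distributed distinct labels, and they add no information to the records. So (15) also bounds the distance between the two mixtures of full data laws.

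Success with probability $3/4$ on every instance requires this distance to be at least $1/2$. Consequently, $n^*\ge2^k/(8k)-1$ if $k<\tau$, and $n^*=\infty$ if $k=\tau$. This proves Theorem 3(b). ∎

### C.4 Irreversible dynamics

We first construct a hard instance for single transitions. Use the ladder with $k=1$, but now take the larger value $\gamma=a/6$. In place of Lemma 5, let $Y=\{-1,1\}$, $\hat\pi(j,y)=\nu_j/2$, and

$$\hat P((j,y),(j\pm1,y'))=\tfrac12\tilde Q(j,j\pm1)\big(1\pm\tfrac y2\big)\big(1\mp\tfrac{y'}2\big),$$

with the remaining probability on the diagonal. This chain is reversible. It satisfies Lemma 5(iii) with $1/4$ in place of $1/2$, so (H3) holds.

Put $I_j=\sum_\pm\tilde Q(j,j\pm1)|\eta_{j\pm1}-\eta_j|$. Then

$$(Q\eta-\hat P\eta)(j,y)=\tfrac12(b_j-y)I_j$$

for some $b_j$ with $|b_j|\le2(e^{2\gamma}-1)\le a$. Choosing $\hat w(j,y)=1+b_jy$ gives (H2). Since $I_j\le C\varepsilon\gamma e^{-\gamma j}$, we have $|s|\le C\varepsilon/\alpha$, which gives (H1).

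Appendices C.2 and C.3, with $\tau=k=1$, now provide instances with $\|K\|\le e^{-c\alpha^2}$ that cannot be distinguished from any prescribed number of single transitions.

Adjoin a clock that cycles deterministically through $\tau$ phases, and let the chain move only at phase zero. Start the clock uniformly and independently. The new chain is irreducible, and (4) still holds. A trajectory of length $\tau$ contains exactly one transition of the old chain. The $\tau$th power of the new killed operator has norm at most $e^{-c\alpha^2}$, so (2) holds whenever $\alpha^2\sigma/\tau\ge C$. This proves Theorem 4(b). ∎

## References

1. W. E and E. Vanden-Eijnden, *Annu. Rev. Phys. Chem.* **61**, 391 (2010).
2. H. Li, Y. Khoo, Y. Ren, and L. Ying, A semigroup method for high dimensional committor functions based on neural network, *Proc. Mach. Learn. Res.* **145** (2022).
3. H. Chen, B. Roux, and C. Chipot, *J. Chem. Theory Comput.* **19**, 4414 (2023).
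4. C. Lorpaiboon, J. Weare, and A. R. Dinner, An exact multiple-time-step variational formulation for the committor and the transition rate, arXiv:2509.03539.
5. J. Strahan, J. Finkel, A. R. Dinner, and J. Weare, *J. Comput. Phys.* **488**, 112152 (2023).
6. E. H. Thiede, D. Giannakis, A. R. Dinner, and J. Weare, *J. Chem. Phys.* **150**, 244111 (2019).
7. J. Strahan et al., *J. Chem. Theory Comput.* **17**, 2948 (2021).
8. J. Strahan et al., *J. Chem. Phys.* **159**, 014110 (2023).
9. J. Weare and A. R. Dinner, Machine learning kinetics from molecular dynamics data, arXiv:2609.17736.
10. T. Pigeon, G. Stoltz, and T. Lelièvre, Approximating committor functions: Objective functions and training data sampling, arXiv:2607.21425.
11. J. N. Tsitsiklis and B. Van Roy, *IEEE Trans. Autom. Control* **42**, 674 (1997).
12. M. Overmars, J. Goseling, and R. J. Boucherie, Convergence of off-policy TD(0) with linear function approximation for reversible Markov chains, arXiv:2510.25514.
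13. R. Wang, D. P. Foster, and S. M. Kakade, What are the statistical limits of offline RL with linear function approximation?, arXiv:2010.11895.
14. D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, Offline reinforcement learning: Fundamental barriers for value function approximation, *COLT* (2022).
15. Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei, Offline reinforcement learning: Role of state aggregation and trajectory data, arXiv:2403.17091.
16. T. Kanamori, S. Hido, and M. Sugiyama, *J. Mach. Learn. Res.* **10**, 1391 (2009).
17. H. Wu et al., *J. Chem. Phys.* **146**, 154104 (2017).
18. M. Uehara, J. Huang, and N. Jiang, Minimax weight and Q-function learning for off-policy evaluation, *ICML* (2020).
19. S. Sachdeva and N. K. Vishnoi, *Found. Trends Theor. Comput. Sci.* **9**, 125 (2014).
20. R. T. Rockafellar, *Convex Analysis* (Princeton University Press, 1970).
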